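\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Sharp Iteration Count for the Exact SDP Verification of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semidefinite programming (SDP) provides strong robustness certificates for ReLU networks, but its relaxation gap can be large. Ma and Sojoudi proposed to remove the gap by adding non-convex cuts in successive iterations, with a guarantee in the limit of infinitely many iterations. Classical disjunctive programming offers one iteration for each of the $N$ neurons that make the problem non-convex. In this work, we show that an iteration is worth three neurons. When every cut direction is available, $\lceil N/3\rceil+3$ iterations close the gap of any network. Conversely, on some safe networks the SDP bound does not move before iteration $\lceil N/3\rceil$, whatever directions, dividing points and number of cuts are used. With finitely many directions the gap can still be made arbitrarily small in $N/3+O(1)$ iterations, but making it zero takes $N/2+O(1)$ in the worst case.
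\end{abstract}

\begin{IEEEkeywords}
neural networks, robustness, semidefinite programming, disjunctive programming, cutting-plane rank
\end{IEEEkeywords}

\section{Introduction}

Certifying a ReLU network against adversarial inputs is a non-convex problem, and tractable certificates come from its convex relaxations. The SDP relaxation of \cite{raghunathan} couples all neurons through one matrix inequality, yet it is in general not tight \cite{zhang}. Its gap can be attacked by branching \cite{anderson} or by cuts. Ma and Sojoudi \cite{ma} take the second route. Using the secant disjunctions of Saxena, Bonami and Lee \cite{saxena}, they repeatedly cut off matrices that have positive variance in a chosen direction. Their exactness statement (Lemma 2 of \cite{ma}) lets both the number $Q$ of dividing points and the number of iterations tend to infinity. We ask how many iterations are needed when the directions and dividing points are chosen as well as possible.

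The known finite bounds spend one iteration on each variable or complementary pair. Balas's theorem on facial disjunctions \cite{balas} gives one step per neuron, and \cite{saxena} gives one step per vector of an orthogonal basis. The bound of \cite{delpia} for complementarity constraints exploits overlapping pairs, whereas the pairs of a network are disjoint. Related successive relaxations are studied in \cite{kojima,kojimalcp}. For lift-and-project on 0--1 programs, one step per variable is necessary even with a semidefinite constraint \cite{cook,goemans}. However, those lower bounds concern disjunctions on single variables, and they fail for the present cuts (Section \ref{sec:binary}). We know of no earlier upper bound $\alpha N$ with $\alpha<1$, and of no lower bound that allows arbitrary directions and unlimited $Q$.

Let $N$ be the number of unstable neurons, not counting output neurons that can only lower the objective. This paper makes four contributions:
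\begin{itemize}
\item A family of cut directions that closes the gap in $\lceil N/3\rceil+3$ iterations, at any depth (Theorem \ref{thm:upper});
\item A lower bound of $\lceil N/3\rceil$ iterations for all directions and all $Q$, and a lower bound linear in the total number of neurons (Theorem \ref{thm:lower} and its corollaries);
\item The worst-case count $N/2+O(1)$ for a zero gap with finitely many directions (Theorem \ref{thm:finite});
\item A geometric account of the constant, which becomes $1/(k+2)$ when a disjunction handles $k$ directions jointly (Proposition \ref{prop:k}).
\end{itemize}

\subsection{Notations}

The support of a vector $u$ is $\supp u$, and $e_w$ is a coordinate vector. Vectors indexed by a subset are padded with zeros when needed. A linear form $\psi$ has coefficients $\psi_w=\psi(e_w)$. A \emph{quadratic} is a polynomial of degree at most two, and an empty product equals $1$. A \emph{measure} is a finitely supported probability measure. We write $\delta_p$ for the point mass at $p$, and $A\pi$ for the image of a measure $\pi$ under a map $A$. Two measures are \emph{equivalent} if they integrate all quadratics equally. Affine maps preserve equivalence.

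\section{Problem Statement}

Consider the network
\begin{equation*}
x^{[k]}=\relu(W^{[k-1]}x^{[k-1]}+b^{[k-1]}),\quad k=1,\dots,K,
\end{equation*}
with $x^{[0]}$ in a box $\mathcal X$. Let $v$ stack $x^{[0]},\dots,x^{[K]}$. The objective is $F=c^\top x^{[K]}+c_0$, and $f^*$ is its maximum over all trajectories of the network. The network is safe if $f^*\le0$.

For a neuron $i$, let $z_i$ be its activation and let $y_i$ be its activation minus its preactivation. Both are affine functions of $v$, and the ReLU equation says that $y_i,z_i\ge0$ and $y_iz_i=0$. We call $y_i$ and $z_i$ the \emph{literals} of the neuron, and write $\bar w$ for the partner of a literal $w$.

\subsection{SDP Relaxation}

A pair $P=(\tilde x,\tilde X)$ assigns a value $P[q]$ to every quadratic $q$, by substituting $\tilde x$ for $v$ and $\tilde X$ for $vv^\top$. The relaxation of \cite{raghunathan} is the set $\cN_0$ of pairs with
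\begin{equation}
\begin{gathered}
\tilde X\succeq\tilde x\tilde x^\top,\qquad P[(v_j-v_j^-)(v_j^+-v_j)]\ge0,\\
P[y_i]\ge0,\qquad P[z_i]\ge0,\qquad P[y_iz_i]=0
\end{gathered}
\label{eq:sdp}
\end{equation}
for all coordinates $j$ and neurons $i$. Here $v_j^\pm$ are valid bounds, equal to those of $\mathcal X$ on the input. Omitting the bounds on the last layer changes nothing below. The set $\cN_0$ is convex and compact, and we fix $U$ such that $P[w]\le U$ on $\cN_0$ for every literal $w$.

A neuron known to be always active, or always inactive, may be declared \emph{stable}. We then add $P[y_i]=0$, or $P[z_i]=0$, to \eqref{eq:sdp}. A neuron is \emph{critical} unless it is stable or is an output neuron with $c_i\le0$. Throughout, $N\ge1$ is the number of critical neurons.

\subsection{A Sufficient Condition for Tightness}

We say that $P$ \emph{annihilates} $w$ if $P[w]=0$.

\begin{lemma}\label{lem:tight}
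If $P\in\cN_0$ annihilates a literal of every critical neuron, then $P[F]\le f^*$.
\end{lemma}
\begin{proof}
The first line of \eqref{eq:sdp} puts the input block of $\tilde x$ in $\mathcal X$. The vector $\tilde x$ satisfies the ReLU equation at all critical and stable neurons. It therefore agrees with the trajectory of its input block, except at output neurons with $c_i\le0$, where it can only be larger.
\end{proof}

\section{Non-Convex Cuts}

\subsection{Iterations}

A \emph{direction} is an affine function $\phi$ of $v$. Write $\cov(\phi,\phi')=P[\phi\phi']-P[\phi]P[\phi']$ and $\var(\phi)=\cov(\phi,\phi)$. The non-convex cut of \cite{ma} in direction $\phi$ is $\var(\phi)\le0$. On $\cN_0$ it means that $P[(\phi-t)^2]=0$ for some $t$, and we then say that $P$ \emph{pins} $\phi$ at $t$. By the Cauchy--Schwarz inequality, this implies
\begin{equation}
P[\phi\phi']=t\,P[\phi']\quad\text{for every affine }\phi'.
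\label{eq:pin}
\end{equation}

The secant approximation takes points $\xi_0\le\dots\le\xi_{Q+1}$, the outer two of which bound $P[\phi]$ on the current feasible set. It requires $P$ to lie in one of the sets $\Gamma_m$, $0\le m\le Q$, defined by
\begin{equation*}
\xi_m\le P[\phi]\le\xi_{m+1},\quad P[(\phi-\xi_m)(\xi_{m+1}-\phi)]\ge0.
\end{equation*}
A \emph{run} starts from $\cN_0$. In each iteration it chooses finitely many such disjunctions. For each of them it adds finitely many linear inequalities valid on $\mathcal M\cap\bigcup_m\Gamma_m$, where $\mathcal M$ is the feasible set at the start of the iteration. Algorithm 1 of \cite{ma} is a run whose directions are eigenvectors.

To describe the best possible runs, we impose the cuts exactly. Given nonempty sets of directions $\Phi_1,\Phi_2,\dots$, define
\begin{equation}
\begin{aligned}
\cN_r&=\bigcap_{\phi\in\Phi_r}\conv\{P\in\cN_{r-1}:P\text{ pins }\phi\},\\
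f_r&=\max\{P[F]:P\in\cN_r\}.
\end{aligned}
\label{eq:closure}
\end{equation}
These sets are convex, compact and decreasing. They contain the lift $(v,vv^\top)$ of every trajectory, so $f_r\ge f^*$. Unless stated otherwise, each $\Phi_r$ consists of \emph{all} directions.

\begin{proposition}\label{prop:run}
After $r$ iterations, the bound of every run is at least $f_r$. This remains true if the $\Phi_j$ contain only the directions of that run. Conversely, for every $\delta>0$, some run with equally spaced dividing points has bound at most $f_r+\delta$ after $r$ iterations.
\end{proposition}
\begin{proof}
A pair that pins $\phi$ at $t\in[\xi_m,\xi_{m+1}]$ lies in $\Gamma_m$. By induction, the feasible set of a run contains $\cN_r$.

For the converse, take a dense sequence of directions $\phi_1,\phi_2,\dots$. In every iteration, the $Q$th run uses $\phi_1,\dots,\phi_Q$ and divides their ranges over $\cN_0$ by $Q$ equally spaced points. For each direction it adds enough cuts to bring its feasible set $\mathcal M^Q_r$ within distance $1/Q$ of $\conv(\mathcal M^Q_{r-1}\cap\bigcup_m\Gamma_m)$. Finitely many cuts suffice, by compactness.

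It is enough to show, by induction on $r$, that every limit point $P$ of a sequence $P^Q\in\mathcal M^Q_r$ lies in $\cN_r$. Fix $\phi_j$. By Carath\'eodory's theorem, $P^Q$ is within $1/Q$ of a convex combination of a bounded number of points of $\mathcal M^Q_{r-1}$, each with $\var(\phi_j)=O(Q^{-2})$. Passing to a subsequence expresses $P$ as a convex combination of points of $\cN_{r-1}$ that pin $\phi_j$. The same argument along $\phi_j\to\phi$ handles an arbitrary $\phi$.
\end{proof}

Thus $f_r$ is the infimum of the bounds that runs can reach in $r$ iterations, and our question is when $f_r=f^*$.

\subsection{Cuts on Single Neurons}

If $P\in\cN_r$ and $\phi\in\Phi_r$, then $P$ is a convex combination, with positive weights, of points of $\cN_{r-1}$ that pin $\phi$. We call them the \emph{pieces of $P$ along $\phi$}. For $P\in\cN_j$, let $\cF_j(P)$ be the set of $P'\in\cN_j$ such that $P'[q]=0$ for every quadratic $q$ that is nonnegative on $\cN_j$ and has $P[q]=0$. The following facts are immediate and will be used without comment:
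\begin{itemize}
\item The pieces of $P\in\cN_r$ lie in $\cF_j(P)$ for all $j<r$.
\item If $P'\in\cF_j(P)$, then $\cF_j(P')\subseteq\cF_j(P)\subseteq\cF_0(P)$.
\item A member of $\cF_0(P)$ annihilates every literal that $P$ annihilates. It also pins every direction that $P$ pins, at the same value.
\end{itemize}

\begin{lemma}\label{lem:basic}
Suppose that every $\Phi_r$ contains all literals.
\begin{enumerate}
\item[(a)] If $P\in\cN_0$ pins a literal $w$ at a positive value, then it annihilates $\bar w$.
\item[(b)] $P[ww']\ge0$ on $\cN_1$ for all literals $w,w'$.
\item[(c)] Let $J$ be a set of at most two literals. If $P\in\cN_3$ and $P[\prod_{w\in J}w]>0$, then some $P'\in\cF_1(P)$ pins every literal of $J$ at a positive value.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:pin} and $P[w\bar w]=0$. A piece $P''$ along $w$ has $P''[ww']=P''[w]P''[w']\ge0$, which gives (b). For (c) with $J=\{w,w'\}$, some such piece has both factors positive. One of its own pieces along $w'$ then pins $w'$ at a positive value, and serves as $P'$. Smaller sets $J$ need fewer steps.
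\end{proof}

When all directions are available, the proof of (b) applies to any two affine functions that are nonnegative on $\cN_0$. Hence starting with all reformulation-linearization (RLT) cuts saves at most one iteration.

\subsection{Deficiency of 0--1 Lower Bounds}\label{sec:binary}

One might try to obtain a lower bound from a hard 0--1 program. This cannot work, because binary variables are all resolved in two iterations. We show it for the mixed-integer formulation of the network \cite{tjeng}. Number the critical neurons $1,\dots,N$, append indicators $\chi_i$ to $v$, and add to \eqref{eq:sdp} the constraints
\begin{equation*}
\begin{gathered}
P[\chi_i^2]=P[\chi_i],\\
P[z_i]\le U P[\chi_i],\qquad P[y_i]\le U(1-P[\chi_i]).
\end{gathered}
\end{equation*}
The geometric weights below are an idea of Pardalos and Vavasis \cite{pardalos}.

\begin{proposition}
In this formulation, $\Phi_1=\{\chi_1,\dots,\chi_N\}$ and $\Phi_2=\{\sum_i2^i\chi_i\}$ give $f_2=f^*$.
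\end{proposition}
\begin{proof}
On $\cN_0$ we have $P[\chi_i]\in[0,1]$. Let $P\in\cN_1$ pin $\phi=\sum_i2^i\chi_i$, and suppose that $j$ is the largest index with $\var(\chi_j)>0$. Grouping the pieces along $\chi_j$ gives $P=\lambda P^1+(1-\lambda)P^0$, where $P^a$ pins $\chi_j$ at $a$. Then $\var(\chi_j)=\lambda(1-\lambda)$ and
$\cov(\chi_i,\chi_j)=\var(\chi_j)(P^1[\chi_i]-P^0[\chi_i])$. Therefore
\begin{equation*}
0=\cov(\phi,\chi_j)\ge\Big(2^j-\sum_{i<j}2^i\Big)\var(\chi_j)>0,
\end{equation*}
which is absurd. So $P$ pins every $\chi_i$ at $0$ or $1$, and Lemma \ref{lem:tight} applies.
\end{proof}

The second iteration here enumerates the $2^N$ activation patterns along one direction. We now return to the formulation \eqref{eq:sdp} of \cite{ma}, whose variables all depend continuously on the input.

\section{Sequential Construction of Tilted Cuts}

A cut on a literal settles one neuron. To settle three, we use a sum of literals tilted slightly against three further activations.

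\subsection{Constructing the Directions}

We follow a point of $\cN_r$ down through its pieces, keeping track of the neurons that are nearly settled and of those that can be settled on demand. Fix $\eta\ge0$. A \emph{record} for $P\in\cN_1$ is a triple $(J,S,Z)$ of sets of literals, with $|J|\le2$, such that:
\begin{enumerate}
\item[(R1)] $P[\prod_{w\in J}w]>0$;
\item[(R2)] every $P'\in\cF_1(P)$ that pins all literals of $J$ at positive values annihilates all literals of $S$;
\item[(R3)] $P'[w]\le\eta$ for all $P'\in\cF_0(P)$ and $w\in Z$.
\end{enumerate}
The record \emph{covers} the neurons that have a literal in $S\cup Z$.

\begin{lemma}\label{lem:open}
Suppose that every $\Phi_r$ contains all literals. Let $P\in\cN_1$ and let $T$ be a set of neurons. Assume either that $|T|\le2$, or that $|T|=3$ and $P'[\sum_{i\in T}z_i]>0$ for all $P'\in\cF_0(P)$. Then there are $J$ and $S$ satisfying $|J|\le2$, (R1) and (R2), where $S$ consists of one literal of each neuron in $T$.
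\end{lemma}
\begin{proof}
Choose a largest $I\subseteq T$ with $|I|\le2$ and $P[\prod_{i\in I}y_i]>0$. The empty set is a candidate. Put
\begin{equation*}
J=\{y_i:i\in I\},\quad S=\{z_i:i\in I\}\cup\{y_j:j\in T\setminus I\}.
\end{equation*}
Let $P'$ be as in (R2). By Lemma \ref{lem:basic}(a), it annihilates $z_i$ for $i\in I$. Now take $j\in T\setminus I$.

If $|I|\le1$, then $q=y_j\prod_{i\in I}y_i$ is nonnegative on $\cN_1$ by Lemma \ref{lem:basic}(b), and $P[q]=0$ by the choice of $I$. Hence $P'[q]=0$, and \eqref{eq:pin} gives $P'[y_j]=0$.

If $|I|=2$, then $T=I\cup\{j\}$. Every piece of $P'$ along $z_j$ lies in $\cF_0(P)$ and annihilates $z_i$ for $i\in I$. By the assumption on $T$, it pins $z_j$ at a positive value, so it annihilates $y_j$. Averaging gives $P'[y_j]=0$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\theta>0$, $\eta=3\theta U$ and $r\ge4$. If $P\in\cN_r$ has a record covering $m$ critical neurons, then some piece $P_1\in\cN_{r-1}$ of $P$ has a record covering $\min\{m+3,N\}$ of them.
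\end{lemma}
\begin{proof}
Let $(J,S,Z)$ be the record, and let $T$ consist of $\min\{3,N-m\}$ uncovered critical neurons. Consider the direction
\begin{equation}
\phi=g-\theta h,\qquad g=\sum_{w\in S}w,\qquad h=\sum_{i\in T}z_i.
\label{eq:tilt}
\end{equation}
Some piece $P_1$ of $P$ along $\phi$ satisfies (R1), and then $(J,S,Z)$ is a record for $P_1$. Let $t$ be the value at which $P_1$ pins $\phi$, so that
\begin{equation}
P'[g]-\theta P'[h]=t\quad\text{for all }P'\in\cF_0(P_1).
\label{eq:slice}
\end{equation}
Since $P_1\in\cN_3$, Lemma \ref{lem:basic}(c) and (R2) provide such a $P'$ with $P'[g]=0$. Hence $t\le0$.

Suppose that $t=0$. Every $P'$ considered in (R2) for $P_1$ has $P'[g]=0$, and so $P'[h]=0$ by \eqref{eq:slice}. We may therefore add the literals $z_i$, $i\in T$, to $S$.

Suppose that $t<0$. Then \eqref{eq:slice} gives, on all of $\cF_0(P_1)$,
\begin{equation*}
P'[g]\le\theta P'[h]\le\eta\qquad\text{and}\qquad P'[h]>0.
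\end{equation*}
By the first inequality, $Z\cup S$ satisfies (R3). By the second, Lemma \ref{lem:open} applies to $P_1$ and $T$, and yields sets $J'$ and $S'$. The required record is $(J',S',Z\cup S)$.
\end{proof}

\subsection{The Upper Bound}

We can now prove the first half of the main result.

\begin{theorem}\label{thm:upper}
For every network with $N$ critical neurons, $f_r=f^*$ at $r=\lceil N/3\rceil+3$.
\end{theorem}
\begin{proof}
A maximizer of $F$ over $\cN_r$ has a piece $P\in\cN_{r-1}$ that pins $F$ at some value $t\ge f_r$. Fix $\theta>0$. Lemma \ref{lem:open} gives a record for $P$, with $Z=\emptyset$, that covers $\min\{2,N\}$ critical neurons. Apply Lemma \ref{lem:step} $\lceil N/3\rceil-1$ times. Since $2+3(\lceil N/3\rceil-1)\ge N-1$, we obtain $P_1\in\cN_3\cap\cF_0(P)$ with a record $(J,S,Z)$ that misses at most one critical neuron.

By Lemma \ref{lem:basic}(c) and (R2), some $P_2\in\cF_1(P_1)$ annihilates all of $S$. If a neuron $j$ was missed, replace $P_2$ by one of its pieces along $z_j$, which annihilates $z_j$ or $y_j$. By (R3), the resulting point $P^\theta\in\cN_0$ satisfies
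\begin{equation*}
P^\theta[F]=t,\qquad \min\{P^\theta[y_i],P^\theta[z_i]\}\le3\theta U
\end{equation*}
for every critical $i$. A limit point as $\theta\to0$ meets the hypothesis of Lemma \ref{lem:tight}. Hence $f_r\le t\le f^*$.
\end{proof}

By Proposition \ref{prop:run}, every network with $f^*<0$ is therefore certified within $\lceil N/3\rceil+3$ iterations by some run with finite $Q$ and finitely many cuts.

\section{Networks That Resist All Cuts}\label{sec:lower}

\subsection{The Networks}

Let $x\in[-1,1]^N$. The first layer has the $N$ critical neurons $z_i=\relu(x_i)$. It also has stable neurons $\relu(x_i+2)$, which make $y_i=z_i-x_i$ available to the second layer. Let $V$ be the set of the $n=2N$ literals $y_i,z_i$. A subset of $V$ is \emph{consistent} if it contains no pair $w,\bar w$.

Take a family $\mathcal C$ of nonempty subsets of $V$, called \emph{clauses}. Assume that $\mathcal C$ is unsatisfiable, meaning that every consistent set is disjoint from some clause. For $\epsilon\in(0,1)$, define the second layer and the objective by
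\begin{equation}
o_C=\relu\Big(1-\frac1\epsilon\sum_{w\in C}w\Big),\quad F=\frac12-\sum_{C\in\mathcal C}o_C.
\label{eq:network}
\end{equation}
On any trajectory the positive literals form a consistent set, so some $o_C$ equals $1$. Hence $f^*\le-1/2$. Also $f_0\le1/2$, since $P[o_C]\ge0$.

A vector $\omega\in[0,1]^V$ with consistent support lists the literal values at the input $x_i=\omega_{z_i}-\omega_{y_i}$. Let $E\omega$ be the vector $v$ that has this input and its true first layer, but has all $o_C=0$. The map $E$ is affine. For a measure $\mu$ on such vectors, put $P_\mu[q]=\int q(E\omega)\,d\mu$. Then $P_\mu[F]=1/2$. Since $0$ is a true value of each $o_C$, the only constraints that $P_\mu$ might violate are those placing the $o_C$ above their preactivations. Thus $P_\mu\in\cN_0$ whenever
\begin{equation}
\int\sum_{w\in C}\omega_w\,d\mu\ge\epsilon\quad\text{for all }C\in\mathcal C.
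\label{eq:mean}
\end{equation}

As in the usual rank arguments \cite{cook,goemans}, we will construct a supply of such points, each of which is a convex combination of others. The difficulty is that the others must pin an arbitrary direction exactly.

Let $\Delta$ be a nonempty family of consistent sets that is closed under taking subsets. Call it \emph{$d$-extendable} if, for every $\rho\in\Delta$ with $|\rho|\le d$ and every clause $C$, some $w\in C$ has $\rho\cup\{w\}\in\Delta$.

\subsection{Matching Second Moments}

For $\rho\in\Delta$, define
\begin{align*}
V_\rho&=\{w\in V\setminus\rho:\rho\cup\{w\}\in\Delta\},\\
G_\rho&=\{u\in[0,1]^{V_\rho}:\rho\cup\supp u\in\Delta\}.
\end{align*}
A \emph{node} is a point $p\in G_\rho$ such that $4p$ is an integer vector with sum at most $2$. Let $H_\rho$ be the set of nodes and $\pi_\rho$ the uniform measure on it. A node has at most two nonzero entries, and $|H_\rho|\le(n+2)^2/2$.

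\begin{lemma}\label{lem:interp}
Let $\pi$ be a measure on $H_\rho$ that gives each node weight at least $a>0$. For each node $p$, let $\mu_p$ be a measure on $G_\rho$, supported within $\ell_1$ distance $a/24$ of $p$. Then $\pi$ is equivalent to a convex combination of the $\mu_p$. The same holds if instead the moments of degree at most two of each $\mu_p$ are sufficiently close to those of $\delta_p$.
\end{lemma}
\begin{proof}
We use quadratic Lagrange interpolation on a simplex. Put $\beta_w=4u_w$ and $\beta_0=2-\sum_w\beta_w$. For $j,k\in V_\rho\cup\{0\}$, let $p$ be the point where $\beta=e_j+e_k$. Set $\Lambda_p=\beta_j\beta_k$ if $j\ne k$, and $\Lambda_p=\beta_j(\beta_j-1)/2$ if $j=k$. Each $\Lambda_p$ equals $1$ at $p$ and $0$ at the other such points. There are $\binom{|V_\rho|+2}{2}$ of them, so they form a basis of the quadratics.

If such a point $p$ is not a node, then $\Lambda_p=16u_wu_{w'}$ with $\rho\cup\{w,w'\}\notin\Delta$, and this vanishes on $G_\rho$. Hence every quadratic $q$ satisfies
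\begin{equation}
q=\sum_{p\in H_\rho}q(p)\Lambda_p\quad\text{on }G_\rho.
\label{eq:lagrange}
\end{equation}

Let $M_{p'p}=\int\Lambda_{p'}\,d\mu_p$. Moving an $\ell_1$ distance $\gamma\le1/4$ from a node changes each $\beta_j$ by at most $4\gamma$, and hence each $\Lambda_{p'}$ by at most $8\gamma+16\gamma^2\le12\gamma$. Under either hypothesis, all entries of $M-I$ are therefore at most $a/2$ in absolute value.

Since $a|H_\rho|\le1$, the $\ell_1$ operator norm of $M-I$ is at most $1/2$. Thus $\lambda=M^{-1}\pi$ exists and $\|\lambda\|_1\le2$. The entries of $\pi-\lambda=(M-I)\lambda$ are at most $a$ in absolute value, so $\lambda\ge0$. By \eqref{eq:lagrange}, $\sum_p\lambda_p\int q\,d\mu_p=\int q\,d\pi$ for every quadratic $q$. Taking $q=1$ shows that $\sum_p\lambda_p=1$.
\end{proof}

Let $\rho\subseteq\rho'$ be members of $\Delta$, so that $V_{\rho'}$ and $\rho'\setminus\rho$ are disjoint subsets of $V_\rho$. A \emph{chart from $\rho'$ to $\rho$ of scale $s>0$} is an affine map $B:\mathbb R^{V_{\rho'}}\to\mathbb R^{V_\rho}$ such that, for all $u\in[0,1]^{V_{\rho'}}$:
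\begin{itemize}
\item $(Bu)_w\in[s,1]$ if $w\in\rho'\setminus\rho$;
\item $(Bu)_w=s_wu_w$ if $w\in V_{\rho'}$, for constants $s_w\in[s,1]$;
\item $(Bu)_w=0$ for all other $w$.
\end{itemize}
A chart maps the unit cube into the unit cube, and $G_{\rho'}$ into $G_\rho$. Charts compose, and their scales multiply.

\begin{lemma}\label{lem:pivot}
Let $p\in H_\rho$, let $\psi$ be a linear form on $\mathbb R^{V_\rho}$, and let $0<s\le1/(2n)$. There is a chart $B$ of scale $s$ from some $\rho'$ to $\rho$, with $|\rho'|\le|\rho|+|\supp p|+1$, such that $\psi\circ B$ is constant and $\|Bu-p\|_1\le3ns$ on the unit cube.
\end{lemma}
\begin{proof}
Put $\sigma=\rho\cup\supp p$. The nonzero entries of $p$ lie in $[s,1]$, because $s\le1/4$. If $\psi_w=0$ for all $w\in V_\sigma$, take $\rho'=\sigma$ and $Bu=p+su$.

Otherwise, let $\ell$ maximize $|\psi_\ell|$ over $V_\sigma$. Take $\rho'=\sigma\cup\{\ell\}$ and
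\begin{equation*}
Bu=p+su+s\Big(n-\frac{\psi(u)}{\psi_\ell}\Big)e_\ell.
\end{equation*}
Then $\psi(Bu)=\psi(p)+sn\psi_\ell$ is constant. Since $V_{\rho'}\subseteq V_\sigma\setminus\{\ell\}$, we have $|\psi(u)/\psi_\ell|\le n-1$ on the unit cube. Hence $(Bu)_\ell\in[s,2ns]$, and the remaining claims follow.
\end{proof}

\subsection{The Lower Bound}

The scale in Lemma \ref{lem:pivot} does not depend on $\psi$. This allows a single point to survive all directions at once.

\begin{theorem}\label{thm:lower}
Suppose that $\mathcal C$ has a $3r$-extendable family. Let $s=1/(36(n+2)^3)$ and $\epsilon=s^{r+1}$. Then the network \eqref{eq:network} satisfies
\begin{equation*}
f^*\le-\tfrac12\qquad\text{and}\qquad f_0=f_1=\dots=f_r=\tfrac12.
\end{equation*}
\end{theorem}
\begin{proof}
We prove the following claim for $j=r,r-1,\dots,0$. If $\rho\in\Delta$ has $|\rho|\le3j$, and $A$ is a chart from $\rho$ to $\emptyset$ of scale $s^j$, then $P_{A\pi_\rho}\in\cN_{r-j}$. The theorem is the case $j=0$, with $A$ the identity.

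Let $j=r$. Each clause contains a literal $w\in\rho\cup V_\rho$. If $w\in\rho$, its mean under $A\pi_\rho$ is at least $s^r$. If $w\in V_\rho$, the node $e_w/2$ alone contributes at least $s^r/(2|H_\rho|)\ge\epsilon$ to its mean. So \eqref{eq:mean} holds.

Let $j<r$, and let $\phi$ be any direction. Apply Lemma \ref{lem:pivot} to each node $p\in H_\rho$, with $\psi$ the linear part of $\phi\circ E\circ A$. This gives charts $B_p$ from sets $\rho_p$ with $|\rho_p|\le3(j+1)$. The measure $\mu_p=B_p\pi_{\rho_p}$ is supported on $G_\rho$, within distance
\begin{equation*}
3ns\le\frac1{12(n+2)^2}\le\frac1{24|H_\rho|}
\end{equation*}
of $p$. By Lemma \ref{lem:interp}, $P_{A\pi_\rho}$ is a convex combination of the points $P_{A\mu_p}$. Each of them pins $\phi$, because $\psi\circ B_p$ is constant. Each lies in $\cN_{r-j-1}$, by the claim for the chart $A\circ B_p$ of scale $s^{j+1}$. As $\phi$ was arbitrary, $P_{A\pi_\rho}\in\cN_{r-j}$.
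\end{proof}

Combining the two theorems answers our question.

\begin{corollary}\label{cor:main}
Over all networks with $N$ critical neurons, the worst-case value of the least $r$ with $f_r=f^*$ lies between $\lceil N/3\rceil$ and $\lceil N/3\rceil+3$. On some network with $f^*\le-1/2$, no run improves the SDP bound $1/2$ before iteration $\lceil N/3\rceil$.
\end{corollary}
\begin{proof}
Let $\mathcal C$ consist of the $2^N$ clauses that contain exactly one literal of each neuron, as in the cropped cube of \cite{chvatal}. It is unsatisfiable. A consistent set of size at most $N-1$ leaves some neuron untouched, and every clause contains a literal of that neuron. The family of all consistent sets is therefore $(N-1)$-extendable. Apply Theorem \ref{thm:lower} with $r=\lceil N/3\rceil-1$, together with Proposition \ref{prop:run} and Theorem \ref{thm:upper}.
\end{proof}

This network has many non-critical output neurons. A linear lower bound persists when every neuron is counted.

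\begin{corollary}
There is $\alpha>0$ such that, for infinitely many $N$, some two-layer network with $O(N)$ neurons and integer weights of $O(N\log N)$ bits has $f^*\le-1/2$ and $f_r=1/2$ for all $r\le\alpha N$.
\end{corollary}
\begin{proof}
For infinitely many $N$, there is an unsatisfiable 3-CNF formula with $N$ variables and $O(N)$ clauses that has no resolution refutation of width $m$, where $m=\Omega(N)$ \cite{bensasson}. By \cite{atserias}, such a formula has a nonempty family of partial assignments with three properties. It is closed under restriction, no member falsifies a clause, and every member that assigns fewer than $m$ variables extends within the family to any given variable.

Identify partial assignments with consistent sets. Extending a member to the three variables of a clause makes one of its literals true, so the family is $(m-3)$-extendable. Apply Theorem \ref{thm:lower} with $r=\lfloor m/3\rfloor-1$.
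\end{proof}

\section{Finitely Many Directions}

The proof of Theorem \ref{thm:upper} lets the tilt $\theta$ in \eqref{eq:tilt} tend to zero. No finite set of directions can replace this limit, even if the cuts are imposed exactly.

\begin{theorem}\label{thm:finite}
Let $N\ge2$.
\begin{enumerate}
\item[(a)] If each $\Phi_j$ consists of $F$ and the sums of at most two literals, then every network with $N$ critical neurons has $f_r=f^*$ at $r=\lfloor N/2\rfloor+3$.
\item[(b)] There is a network with $N$ critical neurons such that $f_r>f^*$ whenever $r<N/2$ and $\Phi_1,\dots,\Phi_r$ are finite.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Use records with $\eta=0$ and $|S|\le2$. In the proof of Lemma \ref{lem:step}, replace \eqref{eq:tilt} by $\phi=g$. The point $P'$ with $P'[g]=0$ now shows that $t=0$. So every member of $\cF_0(P_1)$ annihilates all of $S$. Move $S$ into $Z$, and use Lemma \ref{lem:open} to cover two more neurons. In the proof of Theorem \ref{thm:upper}, there is room for $\lfloor N/2\rfloor-1$ such steps. They cover $2\lfloor N/2\rfloor\ge N-1$ neurons together with the initial two, and the proof ends as before, with no limit needed.

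(b) Take $\mathcal C$ and $\Delta$ from Corollary \ref{cor:main}. Add an input $\tau\in[0,1]$, carried through both layers by stable neurons, and replace \eqref{eq:network} by
\begin{equation*}
o_C=\relu\Big(\tau-\sum_{w\in C}w\Big),\qquad F=\tau-\sum_{C\in\mathcal C}o_C.
\end{equation*}
Then $f^*=0$. Extend $E$ by setting $\tau$ and its copies to $\epsilon$. The linear part of $E$ does not depend on $\epsilon$. We have $P_\mu[F]=\epsilon$, and \eqref{eq:mean} still implies $P_\mu\in\cN_0$. Call $\mu$ \emph{$j$-good} if $P_\mu\in\cN_j$ for all sufficiently small $\epsilon>0$.

We claim that $A\pi$ is $j$-good whenever $j\le r$, $|\rho|+2j<N$, $A$ is a chart from $\rho$ to $\emptyset$, and $\pi$ has full support on $H_\rho$. The case $\rho=\emptyset$, $j=r$ proves (b). For $j=0$, the claim holds because all the means in \eqref{eq:mean} are positive.

For $j\ge1$, fix $\phi\in\Phi_j$, and let $\psi$ be the linear part of $\phi\circ E\circ A$. Fix a node $p$, put $\sigma=\rho\cup\supp p$, and let $s>0$ be small. We choose a chart $B$ from some $\rho'$ to $\rho$, and a measure $\pi'$ with full support on $H_{\rho'}$, as follows.
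\begin{enumerate}
\item If $\psi_w=0$ for all $w\in V_\sigma$, take $\rho'=\sigma$, $\pi'=\pi_\sigma$ and $Bu=p+su$.
\item Otherwise, if $\psi_\ell\ne0$ for some $\ell\in\supp p$, take $\rho'=\sigma$, $\pi'=\pi_\sigma$ and $Bu=p+su-s(\psi(u)/\psi_\ell)e_\ell$.
\item In the remaining case, $\psi_w=0$ on $\supp p$ and $\psi_\ell\ne0$ for some $\ell\in V_\sigma$. Take $\rho'=\rho\cup\{\ell\}$, and note that $p\in H_{\rho'}$. Let $R$ multiply the coordinates outside $\supp p$ by $s$. Take $\pi'=(1-s)\delta_p+s\pi_{\rho'}$ and
\begin{equation*}
Bu=Ru+\Big(\sqrt s-\frac{\psi(Ru)}{\psi_\ell}\Big)e_\ell.
\end{equation*}
Here $(Bu)_\ell\in[\sqrt s/2,1]$ on the unit cube, because $\psi(Ru)=O(s)$.
\end{enumerate}
In each case $B$ is a chart for small $s$, the function $\psi\circ B$ is constant, and $|\rho'|\le|\rho|+2$. Moreover, the moments of $\mu_p=B\pi'$ tend to those of $\delta_p$ as $s\to0$.

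Fix $s$ small enough for Lemma \ref{lem:interp}. Then $P_{A\pi}$ is a convex combination of the points $P_{A\mu_p}$, for every $\epsilon$. These points pin $\phi$, and the measures $A\mu_p$ are $(j-1)$-good by induction. There are finitely many pairs $(\phi,p)$, so one threshold on $\epsilon$ serves them all. Hence $A\pi$ is $j$-good.
\end{proof}

\section{Geometric Analysis of the Iteration Count}

In Section \ref{sec:lower}, a neuron is useful to a spurious solution as long as it sits at its kink, where both of its literals can have positive mean. The constant $3$ counts the kinks lost in one iteration. Two are lost because $\tilde X$ records products of two literals, so some nodes must switch on two neurons. The third is lost because one more literal must become positive in order to absorb the variation of $\phi$.

For a fixed direction the two losses need not occur together, as the three cases in the proof of Theorem \ref{thm:finite} show. The price is a scale that depends on the ratios of the coefficients of $\phi$. The directions \eqref{eq:tilt} make these ratios unbounded.

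This accounting suggests that each additional direction in a disjunction is worth one more neuron, which is indeed the case.

\begin{proposition}\label{prop:k}
In \eqref{eq:closure}, intersect over all $k$-tuples of directions, and require the pieces to pin the whole tuple. Then the worst-case number of iterations lies between $\lceil N/(k+2)\rceil$ and $\lceil N/(k+2)\rceil+4$.
\end{proposition}
\begin{proof}
In Lemma \ref{lem:step}, pin $\phi$ together with the activations of up to $k-1$ further uncovered neurons. The piece $P_1$ annihilates a literal of each, and these literals join $Z$. So $\lceil N/(k+2)\rceil$ steps cover all critical neurons. The proof of Theorem \ref{thm:upper} uses four further iterations.

In Theorem \ref{thm:lower}, apply Lemma \ref{lem:pivot} to the first direction at the node $p$. Then apply it at the node $0$ to each remaining direction in turn, pulled back by the charts already chosen. The composite chart has scale $s^k$, adds at most $k+2$ literals, and makes all $k$ directions constant. It still maps the unit cube within distance $3ns$ of $p$. The induction therefore goes through with $\epsilon=s^{kr+1}$ and a $(k+2)r$-extendable family. Corollary \ref{cor:main} supplies one whenever $(k+2)r\le N-1$.
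\end{proof}

\section{Conclusion}

This paper determines, to within three, the worst-case number of iterations that non-convex cuts need to close the SDP gap of a ReLU network. The number is $N/3+O(1)$, a third of the classical bound, and no choice of directions or dividing points lowers it. If the gap must vanish with finitely many directions, the number is $N/2+O(1)$.

These results count iterations only. The upper bounds use directions other than the eigenvectors of \cite{ma}, and they do not bound $Q$ or the number of cuts in an iteration. The networks of Theorem \ref{thm:lower} have weights of size $N^{O(r)}$, and we leave open whether a constant gap can survive $\Omega(N)$ iterations when the weights are polynomially bounded.

\end{document}
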